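\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\Fs}{F_{\mathrm{seq}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{\textbf{Out-of-Order Programming of Noisy Memory Cells}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Programming a memory and verifying every cell is usually modeled as transmission over a channel with noiseless feedback. In this paper, we study one difference between the two: the cells of a memory can be programmed in any order. We consider $n$ binary cells, each programmed once and verified without noise. At most $\tau n$ attempts fail, in the worst possible way, and the message must be recovered from the final content alone. For symmetric errors and a fixed order, Berlekamp showed that no positive rate is possible once $\tau\ge 1/3$. We prove that when the order may depend on the message and on the earlier outcomes, the capacity equals the Hamming bound $1-h(\tau)$ for every $\tau<1/2$. It is enough to fill the memory from its two ends. We also determine the capacity of this model for the $Z$ channel, and extend the symmetric result to a range of delay constraints under which cells may be reprogrammed.
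\end{abstract}

\section{Introduction}\label{sec:intro}

A non-volatile memory cell does not always reach the value it is asked to store. Memories therefore read each cell after programming it, and the writer learns of a failure as soon as it happens. The writer can then program the cell again, or leave it and adapt what is written to the other cells.

Bunte and Lapidoth~\cite{BL10} studied this process for discrete channels. Horovitz, Yaakobi, En Gad, and Bruck~\cite{HYEB} studied the tradeoff between capacity and delay for the \emph{binary symmetric channel} (\emph{BSC}), the \emph{binary erasure channel} (\emph{BEC}), and the \emph{$Z$ channel}. In~\cite{HYEB} the cells are programmed one after the other, and it is noted that the model also describes transmission with noiseless feedback. A transmitter, however, must send its first symbol first, while a writer may begin with any cell. We ask whether this freedom lets a memory correct more errors than a channel with feedback.

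More formally, each of $n$ cells receives one attempt, and at most $\tau n$ attempts fail. The writer chooses the next cell and its value according to the message and the outcomes so far. The reader is not told the order, and must always recover the message. With a fixed order this is the classical problem of error correction with feedback. Its capacity for the BSC was found by Berlekamp~\cite{Ber68} and Zigangirov~\cite{Zig76}. It falls below the Hamming bound $1-h(\tau)$ for $\tau>(3-\sqrt5)/4$ and vanishes at $\tau=1/3$.\footnote{Here $h$ is the binary entropy function and $\log$ is to base 2.}

Our main result is that with a free order the capacity for the BSC is $1-h(\tau)$ for all $\tau<1/2$. The scheme is deterministic, and always programs either the leftmost or the rightmost unprogrammed cell. Under independent random errors it attains the sphere-packing exponent at every positive rate below capacity. For the $Z$ channel we find the capacity for all $0<\tau<1$. It is of order $1-\tau$ as $\tau\to1$, while the best fixed-order rate known to us, due to Deppe, Lebedev, Maringer, and Polyanskii~\cite{DLMP}, is of order $(1-\tau)^2$.

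The threshold $1/3$ applies already to three messages~\cite{Ber68,SW92}, and previous works pass it by relaxing the decoding requirement. Gupta and Zhang~\cite{GZ24} showed that it becomes $3/7$ for lists of size two, and that it stays below $1/2$ for every fixed list size. Randomized feedback schemes reach the rate $1-h(\tau)$ with a small probability of error~\cite{SF09}. For memories, Weissman~\cite{Wei10} studied a writer that sees a whole noisy first pass before deciding which cells to rewrite. Our main result uses no lists, no randomness, and no rewriting.

Several of our tools are borrowed. Splitting the messages by weight is the standard method of feedback coding~\cite{Ber68}. We choose the weights by Blackwell's approachability argument~\cite{Bla56}, in the regularized form used in online learning~\cite{CBL06}. The use of two opposite orders was suggested by hat guessing games~\cite{BHKL}. For the $Z$ channel we use random list codes followed by disambiguation~\cite{Eli57,Ahl73} (see also~\cite{GGZ}), and we signal by counting successes as in the weight algorithm of~\cite{DLMP}. The main new ingredient is Lemma~\ref{lem:runs}, which balances three groups of messages where a single cell can balance only two.

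Section~\ref{sec:def} gives the model and the known fixed-order results. Section~\ref{sec:bsc} treats the BSC and the BEC, and Section~\ref{sec:z} treats the $Z$ channel. Reprogramming is added in Section~\ref{sec:rep}, and Section~\ref{sec:conc} lists open problems.

\section{Definitions and Basic Properties}\label{sec:def}

A \emph{strategy} is a deterministic rule which, given the outcomes of all earlier attempts, names a cell and a value to program into it. Until Section~\ref{sec:rep}, every cell receives exactly one attempt. An attempt \emph{fails} if the cell does not then hold the requested value. The channel $C$ specifies the possible failures. In the BSC a failed cell holds the opposite value, and in the BEC it holds an erasure symbol. In the $Z$ channel only an attempt to program $0$ can fail, and the cell then holds $1$.

A \emph{programming scheme} for $M$ messages consists of one strategy for each message. It \emph{corrects $f$ failures} if no memory content can be produced by two different messages with at most $f$ failures each. A scheme is \emph{sequential} if all its strategies use the order $1,2,\ldots,n$. It is \emph{two-ended} if every attempt is made on the leftmost or the rightmost unprogrammed cell.

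\begin{problem}\label{prob:main}
Let $M_C(n,f)$ be the largest number of messages in a scheme on $n$ cells which corrects $f$ failures of the channel $C$. For $0<\tau<1$, determine
\[
F(C,\tau)=\limsup_{n\to\infty}\frac1n\log M_C(n,\lfloor\tau n\rfloor).
\]
\end{problem}

We write $\Fs(C,\tau)$ for the same quantity restricted to sequential schemes. The next two results are used only for comparison.

\begin{theorem}[\cite{Ber68,Zig76}]\label{thm:bz}
With $\tau_0=(3-\sqrt5)/4$,
\[
\Fs(BSC,\tau)=
\begin{cases}
1-h(\tau), & \tau\le\tau_0,\\
(1-3\tau)\log\frac{1+\sqrt5}{2}, & \tau_0\le\tau\le\frac13,\\
0, & \tau\ge\frac13 .
\end{cases}
\]
\end{theorem}

For the $Z$ channel, \cite[Theorem~1]{DLMP} states that
\begin{equation}\label{eq:dlmp}
\Fs(Z,\tau)\ge(1+\tau)\log\frac{2}{1+\tau}+\tau\log\tau .
\end{equation}

For the BSC we write the cell values as $\pm1$. Given a content $y\in\{\pm1\}^n$, run the strategy of message $m$ and answer its attempt on cell $i$ with $y_i$. Let $x_i$ be the value it requests there, and let $e_m(y)$ be the number of failures. The \emph{score} of $m$ on a set of cells is the sum of $x_iy_i$ over that set. Its score on the whole memory is
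\[
S_m(y)=n-2e_m(y).
\]
The Hamming bound does not depend on the order.

\begin{lemma}\label{lem:volume}
For every strategy over the BSC, the final contents are in bijection with the $2^n$ sequences of successes and failures. Hence $M_{BSC}(n,f)\sum_{j\le f}\binom nj\le 2^n$.
\end{lemma}
\begin{proof}
Two different sequences agree up to some attempt, which is then made on the same cell with the same value and has different outcomes. That cell is not programmed again, so the contents differ. Each message therefore produces $\sum_{j\le f}\binom nj$ contents with at most $f$ failures, and these sets are disjoint.
\end{proof}

\begin{table}[h]
\centering
\caption{Main notation.}
\begin{tabular}{|l|l|}
\hline
$F(C,\tau)$ & Capacity with a free order\\
$\Fs(C,\tau)$ & Capacity with a fixed order\\
\hline
$e_m(y)$ & Number of failures with which $m$ produces $y$\\
$S_m$ & Score of $m$: successes minus failures\\
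$\pi_m$ & Weight of $m$ at the current stage\\
\hline
$D$, $T$ & Average and maximum number of attempts per cell\\
\hline
\end{tabular}
\end{table}

\section{The BSC and the BEC}\label{sec:bsc}

For the BEC the order makes no difference. A fixed set of $f$ cells can always be erased, so $M_{BEC}(n,f)\le2^{n-f}$. This is attained by writing each data bit into successive cells until it is not erased. Thus $F(BEC,\tau)=\Fs(BEC,\tau)=1-\tau$.

For the BSC, the threshold $1/3$ has a simple cause. Among three sequential strategies, two request the same value in the next cell. If every cell follows the majority, the three scores sum to at least $n$. Different orders break this argument already on two cells. Consider the following strategies:
\begin{enumerate}
\item program $-1$ into both cells;
\item program $+1$ into cell 1, and then $y_1$ into cell 2;
\item program $+1$ into cell 2, and then $-y_2$ into cell 1.
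\end{enumerate}
Their scores are $-y_1-y_2$, $y_1+y_1y_2$, and $y_2-y_1y_2$, which sum to zero for every $y$. The next lemma gives such a cancellation, up to a constant, for any three weights that satisfy the triangle inequality.

\begin{lemma}\label{lem:runs}
Let $K\ge1$ be an integer, let $w_0,w_1,w_2\in[0,\frac12]$ sum to $1$, and let the unprogrammed cells form a nonempty interval $I$. There are three two-ended strategies, which may stop before $I$ is filled, such that the following hold for every $y\in\{\pm1\}^I$.
\begin{enumerate}
\item All three program the same nonempty set $J\subseteq I$.
\item Their scores $s_0,s_1,s_2$ on $J$ satisfy $|s_j|\le4K$.
\item If $J\ne I$, then $|J|>K/3$ and $\sum_jw_js_j\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Relabel so that $w_2\le1/3$, and let $t(x)=\lfloor Kx\rfloor+1$. A \emph{run} programs consecutive cells from one end of $I$ and keeps the sum of their outcomes.
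\begin{itemize}
\item The \emph{left run} stops when its sum reaches $t(1-2w_1)$ or $-t(1-2w_0)$.
\item The \emph{right run} stops when its sum reaches $t(1-2w_2)$ or $-t(1)$.
\end{itemize}
Denote the final sums by $U$ and $V$, respectively, and their signs by $\sigma$ and $\rho$. The strategies are as follows, and each of them also stops if no cell is left.
\begin{itemize}
\item Strategy 0 performs the right run, requesting $+1$ in every cell, and then the left run, requesting $-\rho$.
\item Strategy 1 performs the right run, requesting $-1$, and then the left run, requesting $-\rho$.
\item Strategy 2 performs the left run, requesting $+1$, and then the right run, requesting $\sigma$.
\end{itemize}
The requested value is constant during a run, and the sum of a run never exceeds $K+1\le 2K$ in absolute value. This proves claim~2.

Consider the shortest prefix of $y$ whose sum is a threshold of the left run, and the shortest suffix whose sum is a threshold of the right run. If both exist and are disjoint, then all three strategies program exactly their union. Otherwise no strategy can bring both runs to a threshold, so all three program the whole of $I$. This proves claim~1.

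If $J\neq I$, then both runs reach a threshold. The right run has at least $t(1-2w_2)>K/3$ cells, and
\[
s_0=V-\rho U,\quad s_1=-V-\rho U,\quad s_2=U+\sigma V .
\]
Put $u=w_0-w_1+\sigma w_2$ and $v=\rho(w_0+w_1)-w_2$. Then
\[
w_0s_0+w_1s_1+w_2s_2=uV-vU .
\]
Now $u=1-2w_1$ if $\sigma=1$, and $u=-(1-2w_0)$ if $\sigma=-1$. Likewise $v=1-2w_2$ if $\rho=1$, and $v=-1$ if $\rho=-1$. By the choice of the thresholds, $|U-Ku|\le1$ and $|V-Kv|\le1$ in all four cases. Therefore
\[
uV-vU=u(V-Kv)-v(U-Ku)\le|u|+|v|\le2 . \qedhere
\]
\end{proof}

We now assign weights to the messages. For $M\ge2$, let $\cP$ be the set of probability vectors $\pi=(\pi_1,\ldots,\pi_M)$ whose entries are all at most $1/2$. A message is \emph{light} if $\pi_m\le1/K$, and \emph{heavy} otherwise.

\begin{lemma}\label{lem:split}
For every $\pi\in\cP$, at least one of the following holds.
\begin{enumerate}
\item There is $x\in\{\pm1\}^M$ with $|\sum_m\pi_mx_m|\le1/K$.
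\item The messages can be divided into three groups, possibly empty, each of weight at most $1/2$, with all the light messages in one group.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the light messages have total weight at least $1/2$. Give them the sign $-1$, and give the heavy ones $+1$. The signed sum is at most $0$. Changing the light signs one at a time raises it to $1$ in steps of at most $2/K$, so at some point its absolute value is at most $1/K$.

Otherwise, start with one group for all the light messages and one group for each heavy message. While there are at least four groups, merge the two lightest. Their total weight is at most $1/2$.
\end{proof}

Fix $\eta>0$ and let $H(\pi)=-\sum_m\pi_m\ln\pi_m$. For a vector of scores $S\in\mathbb{R}^M$ define the potential
\begin{equation}\label{eq:psi}
\Psi(S)=\max_{\pi\in\cP}\Big\{\eta\langle\pi,S\rangle+H(\pi)-\eta K^3\|\pi\|^2\Big\},
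\end{equation}
where the norm is Euclidean. Because of the cap $1/2$, the potential controls the average of the two largest scores. The quadratic term keeps the weights of the heavy messages almost fixed during a pair of runs.

The maximizer $\pi(S)$ is unique by strict concavity. Its entries are positive, since $\cP$ contains the uniform vector and $-x\ln x$ has infinite slope at $0$.

\begin{lemma}\label{lem:pot}
Let $\pi=\pi(S)$. For all $\Delta\in\mathbb{R}^M$ and $c\in\mathbb{R}$,
\begin{align}
\Psi(S+\Delta)-\Psi(S)&\le\ln\sum_m\pi_me^{\eta\Delta_m},\label{eq:pot1}\\
\Psi(S+\Delta)-\Psi(S)&\le\eta\langle\pi,\Delta\rangle+\frac{\eta\|\Delta-c\mathbf{1}\|^2}{4K^3}.\label{eq:pot2}
\end{align}
\end{lemma}
\begin{proof}
Let $\Phi$ be the function maximized in~\eqref{eq:psi}, let $\pi'=\pi(S+\Delta)$, and let $\KL$ denote relative entropy in nats. Direct expansion gives
\begin{align*}
\Phi(\pi')={}&\Phi(\pi)+\langle\nabla\Phi(\pi),\pi'-\pi\rangle\\
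&-\KL(\pi'\|\pi)-\eta K^3\|\pi'-\pi\|^2 .
\end{align*}
The gradient term is at most $0$, since $\pi$ maximizes $\Phi$ on the convex set $\cP$. As $\Psi(S+\Delta)=\Phi(\pi')+\eta\langle\pi',\Delta\rangle$, the increase of $\Psi$ is at most
\[
\eta\langle\pi',\Delta\rangle-\KL(\pi'\|\pi)-\eta K^3\|\pi'-\pi\|^2 .
\]
Dropping the last term and applying Jensen's inequality gives~\eqref{eq:pot1}. For~\eqref{eq:pot2}, drop the middle term and use
\begin{align*}
\langle\pi'-\pi,\Delta\rangle&=\langle\pi'-\pi,\Delta-c\mathbf{1}\rangle\\
&\le K^3\|\pi'-\pi\|^2+\frac{\|\Delta-c\mathbf{1}\|^2}{4K^3}. \qedhere
\end{align*}
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $0<\tau<1/2$, and $2\le M\le2^{n(1-h(\tau))}$. There is a two-ended scheme for $M$ messages over the BSC such that for every $y\in\{\pm1\}^n$ and all $m\ne m'$,
\[
e_m(y)+e_{m'}(y)\ge2\tau n-66\,n^{3/4}.
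\]
In particular, it corrects $f$ failures for every $f<\tau n-33\,n^{3/4}$.
\end{theorem}
\begin{proof}
Let $K=\lceil n^{1/4}\rceil$ and define $\eta$ by $\tanh\eta=1-2\tau$. Then $\eta(1-2\tau)-\ln\cosh\eta=(1-h(\tau))\ln2$, so
\begin{equation}\label{eq:eta}
\ln M+n\ln\cosh\eta\le\eta n(1-2\tau).
\end{equation}

\emph{The scheme.} Programming proceeds in stages. We maintain the invariant that, for every $y$, the strategies of all messages have programmed the same set of cells at the start of each stage, and the remaining cells form an interval. The writer knows the content of the programmed cells. It can therefore replay every strategy and compute the vector $S$ of current scores, which does not depend on the message being stored. Apply Lemma~\ref{lem:split} to $\pi=\pi(S)$, making all choices by a fixed rule.

In case 1, message $m$ requests $x_m$ in the leftmost unprogrammed cell, and the stage ends. In case 2, apply Lemma~\ref{lem:runs} to the weights of the three groups, and let each message follow the strategy of its group. By claim~1 of that lemma, the invariant is preserved.

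\emph{One stage.} Let $\Delta$ be the vector of scores gained in a stage other than the last. In case 1, $\Delta_m=x_my_i$, where $i$ is the programmed cell. By~\eqref{eq:pot1}, $\Psi$ increases by at most
\[
\ln\Big(\cosh\eta+\frac{\sinh\eta}{K}\Big)\le\ln\cosh\eta+\frac\eta K .
\]
In case 2, Lemma~\ref{lem:runs} gives $\langle\pi,\Delta\rangle\le2$ and $|\Delta_m|\le4K$. Let $c$ be the common value of $\Delta_m$ on the light messages, or $0$ if there are none. There are fewer than $K$ heavy messages, so $\|\Delta-c\mathbf{1}\|^2\le K(8K)^2$. By~\eqref{eq:pot2}, $\Psi$ increases by at most $2\eta+16\eta$, and the stage uses more than $K/3$ cells. In both cases the increase is at most $\ln\cosh\eta+54\eta/K$ per cell.

\emph{All stages.} The last stage raises each score by at most $4K$, so it raises $\Psi$ by at most $4\eta K$. Initially $\Psi(0)\le\ln M$. By~\eqref{eq:eta}, the final scores satisfy
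\[
\Psi(S(y))\le\eta\big(n(1-2\tau)+54n/K+4K\big).
\]
Taking $\pi_m=\pi_{m'}=1/2$ in~\eqref{eq:psi} gives
\[
\Psi(S(y))\ge\eta\big(n-e_m(y)-e_{m'}(y)-K^3/2\big).
\]
Since $n^{1/4}\le K\le2n^{1/4}$, we have $54n/K+4K+K^3/2\le66n^{3/4}$, and the theorem follows.
\end{proof}

Lemma~\ref{lem:volume}, Theorem~\ref{thm:main}, and the continuity of $h$ solve Problem~\ref{prob:main} for the BSC.

\begin{corollary}\label{cor:bsc}
$F(BSC,\tau)=1-h(\tau)$ for $\tau<1/2$, and this rate is approached by two-ended schemes. For $\tau\ge1/2$, $F(BSC,\tau)=0$.
\end{corollary}

The same scheme has the optimal error exponent for the random errors considered in~\cite{BL10,HYEB}. The proof is given in the appendix.

\begin{corollary}\label{cor:exp}
Let the attempts over the BSC fail independently with probability $p$, where $0<p<\tau<1/2$. Among all schemes with one attempt per cell and $\lfloor2^{n(1-h(\tau))}\rfloor$ messages, the smallest maximal error probability is $2^{-n(d(\tau\|p)+o(1))}$, where
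\[
d(\tau\|p)=\tau\log\frac\tau p+(1-\tau)\log\frac{1-\tau}{1-p}.
\]
\end{corollary}

\begin{remark}
As the rate tends to zero, this exponent tends to $-\log\big(2\sqrt{p\bar p}\big)$, where $\bar p=1-p$. Berlekamp~\cite{Ber64} showed that the exponent of sequential schemes at positive rates is at most $-\log(p^{1/3}\bar p^{2/3}+p^{2/3}\bar p^{1/3})$, which is strictly smaller.
\end{remark}

\section{The $Z$ Channel}\label{sec:z}

In this section the cell values are $0$ and $1$, and $f=\lfloor\tau n\rfloor$ with $0<\tau<1$. We call an attempt to program $0$ a \emph{trial}. Here the free order helps in a different way. The writer can make all its trials first, anywhere in the memory, and decide from their outcomes when to stop. The capacity is the value of this stopping problem.

Let $g(s)=(1+s)\log(1+s)-s\log s$ be the entropy of a geometric variable with mean $s$. It increases from $0$ to $\infty$, and $g'(s)=\log(1+1/s)$. For $0<x\le1/2$, define $s(x)$ by
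\[
g(s(x))=h'(x)=\log\frac{1-x}{x}.
\]
The function $s$ is continuous and strictly decreasing, and $s(1/2)=0$. For $0<u\le 1/2$ and $0\le x\le1/2$, put $R_u=-\log(1-u)$ and
\begin{align*}
J_u(x)&=\int_0^x s(\max\{u,z\})\,dz,\\
G_u(x)&=\int_0^x h'(\max\{u,z\})\,dz .
\end{align*}
Finally, let $b=\min\{1/2,\,1-\tau\}$.

\begin{lemma}\label{lem:z}
The following hold.
\begin{enumerate}
\item $J_u(b)$ is strictly decreasing in $u\in(0,b]$, and there is a unique $a\in(0,b)$ with $J_a(b)=\tau$.
\item $G_u(x)\ge h(x)-R_u$, with equality for $x\ge u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Continuity and strict monotonicity in $u$ follow from those of $s$. As $s\to\infty$ we have $g(s)=\log(es)+o(1)$, so
\begin{equation}\label{eq:sx}
s(x)\sim\frac1{ex}\qquad(x\to0).
\end{equation}
Hence $J_u(b)\to\infty$ as $u\to0$. It remains to check that $J_b(b)=b\,s(b)<\tau$. This is clear if $b=1/2$. If $b=1-\tau$, it follows from $g(\tau/b)>\log(\tau/b)=g(s(b))$.

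For claim~2, note that $h(u)-uh'(u)=R_u$. Thus $G_u+R_u$ equals $h$ on $[u,1/2]$. On $[0,u]$ it is the tangent at $u$ to the concave function $h$.
\end{proof}

Both bounds below use the same probability measure. Given $0<u<c<b$, let $N=\lfloor cn\rfloor$ and $s_j=s(\max\{u,j/n\})$ for $1\le j\le N$. These numbers lie in the fixed interval $[s(c),s(u)]\subset(0,\infty)$. Let $E_1,\ldots,E_N$ be independent, with $\Pr(E_j=i)=s_j^i/(1+s_j)^{i+1}$ for $i\ge0$, so that $E_j$ has mean $s_j$. We think of $E_j$ as the number of failed trials between success $j-1$ and success $j$. For a sequence $(e_1,\ldots,e_k)$ with $k\le N$, put
\[
A_k=\sum_{j\le k}(e_j-s_j)g'(s_j).
\]
We have $-\log\Pr(E_j=e_j)=g(s_j)+(e_j-s_j)g'(s_j)$. Comparing a monotone sum with its integral gives, uniformly in $k$,
\begin{equation}\label{eq:prob}
\Pr(E_1=e_1,\ldots,E_k=e_k)=2^{-nG_u(k/n)-A_k+O(1)} .
\end{equation}

\begin{theorem}\label{thm:zup}
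$F(Z,\tau)\le R_a$.
\end{theorem}
\begin{proof}
Fix $a<u<c<b$ and $\epsilon>0$. Then $J_u(c)<\tau$ and $N<n-f$. Run the strategy of a message against the following random failures. For $j\le N$, let $E_j$ trials fail and then let one succeed. After that, let the trials succeed until there have been $n-f$ successes in total, and let all later trials fail. Denote the final content by $Y$. It has at most $n-f$ zeros.

Let $\cT$ be the event that $\sum_jE_j\le f$ and $|A_k|\le\epsilon n$ for all $k\le N$. Since $\sum_js_j=nJ_u(c)+O(1)$, Kolmogorov's inequality gives $\Pr(\cT)\to1$. On $\cT$ there are at most $f$ failures. Indeed, either there are $n-f$ successes, which leaves only $f$ other cells, or the number of failures is at most $\sum_jE_j$.

Suppose that $Y=y$ can occur on $\cT$. Let $y$ have $k$ zeros, and put $k'=\min\{k,N\}$. Replaying the strategy on $y$ determines $E_1,\ldots,E_{k'}$. By~\eqref{eq:prob} and Lemma~\ref{lem:z},
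\[
\Pr(Y=y)\le2^{n(R_u-h(k'/n)+\epsilon)+O(1)} .
\]
If $k\le N$, then $\log\binom nk\le nh(k'/n)$. If $N<k\le n-f$, then $\log\binom nk\le nh(b)+o(n)$ and $h(k'/n)=h(c)+o(1)$. In both cases, with $\theta=R_u+\epsilon+h(b)-h(c)$,
\[
\Pr(Y=y)\le2^{n\theta+o(n)}\binom nk^{-1}.
\]
In a scheme that corrects $f$ failures, different messages produce disjoint sets of contents on $\cT$. Summing over all messages and contents gives $M\Pr(\cT)\le(n+1)2^{n\theta+o(n)}$. Now let $\epsilon\to0$, $c\to b$, and $u\to a$.
\end{proof}

\begin{theorem}\label{thm:zlow}
$F(Z,\tau)\ge R_a$.
\end{theorem}
\begin{proof}
Fix $0<u<a$ and choose $c\in(u,b)$ with $J_u(c)>\tau$. Let $0<\epsilon<R_u/2$ and $M=\lfloor2^{n(R_u-2\epsilon)}\rfloor$. Put $\gamma=1-\tau-c>0$, and let $n$ be large. The scheme has two phases.

\emph{First phase.} Each message has its own ordering of the cells, to be chosen below, and makes trials in that order. Let $e_j$ be the number of failures between success $j-1$ and success $j$, and let $k_0=\lfloor un\rfloor$. The phase ends at the first success $k\in[k_0,N]$ for which $A_k\le0$.

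We claim that such a $k$ exists if there are at most $f$ failures. The cells do not run out, since $N+f\le(1-\gamma)n$. Suppose that $A_k>0$ for all $k\in[k_0,N]$. The numbers $\lambda_j=1/g'(s_j)$ are positive, nonincreasing, and constant for $j\le k_0$. Summation by parts gives
\[
\sum_{j\le N}(e_j-s_j)=\sum_{k=k_0}^{N-1}(\lambda_k-\lambda_{k+1})A_k+\lambda_NA_N>0 .
\]
Thus $\sum_je_j>nJ_u(c)-O(1)>f$, a contradiction.

\emph{Choice of the orderings.} By~\eqref{eq:prob}, each sequence which ends the phase at success $k$ has probability at least $2^{-nG_u(k/n)-O(1)}$. By the equality case of Lemma~\ref{lem:z}, there are at most $\binom nk2^{-nR_u+o(n)}$ such sequences.

Let $\cA_m$ be the family of sets of zero cells with which message $m$ can end the phase after at most $f$ failures. Say that $m$ is \emph{$r$-close} to a set of cells $X$ if some member of $\cA_m$ differs from $X$ in at most $r$ cells. Choose the orderings independently and uniformly at random. A fixed sequence with $k$ successes then produces a uniformly random set of size $k$. There are $2^{o(n)}$ sets within distance $n^{2/3}$ of $X$, so a given message is $n^{2/3}$-close to $X$ with probability at most $2^{-nR_u+o(n)}$.

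Fix an integer $L>1/\epsilon$. The probability that some $X$ has $L$ messages which are $n^{2/3}$-close to it is at most $2^n2^{-\epsilon nL}<1$. We fix orderings for which no such $X$ exists.

\emph{Second phase.} Suppose that message $m$ ends the first phase with the set $X_0$. Let $\cL$ be the set of messages that are $n^{2/3}$-close to $X_0$, so that $|\cL|<L$. Label the messages by distinct binary words of length $n$. There is a list of $L$ pairs (position, bit) that agrees with the label of $m$ and with no other label in $\cL$. We call it the \emph{tag}. Let $d=2L$, and let $q\ge\sqrt{2n}$ be a prime with $q=O(\sqrt n)$. There are at most $(2n)^L\le q^d$ possible tags, so we may identify them with vectors of $\mathbb{F}_q^d$.

Divide the cells in advance into $B=\lceil4d/\gamma\rceil$ classes, each of size at most $2n/B$. Give every cell of class $\beta\in\{1,\ldots,B\}$ the vector $v_\beta=(1,\beta,\ldots,\beta^{d-1})$. Any $d$ of these vectors form a basis of $\mathbb{F}_q^d$. Let $\psi(X)$ be the sum of the vectors of the cells in $X$.

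The writer adds zeros until the current set of zeros $X$ has $\psi(X)$ equal to the tag. To do so, it picks $d$ classes that still have unprogrammed cells, and expresses the required change as $\sum_\beta c_\beta v_\beta$ over these classes, with $0\le c_\beta<q$. In each of them it makes trials until it has $c_\beta$ successes. If a class runs out of cells too early, it starts again from the current $X$.

Each restart uses up a class, so the phase has at most $(B+1)dq=O(\sqrt n)$ successes. At all times at least $n-N-f-O(\sqrt n)\ge\gamma n/2$ cells are unprogrammed. They meet at least $\gamma B/4\ge d$ classes, so the procedure can always continue and it reaches the tag. Finally, the writer programs $1$ into all remaining cells.

\emph{Decoding.} The final set of zeros $X$ differs from $X_0$ in at most $\frac12n^{2/3}$ cells. The messages that are $\frac12n^{2/3}$-close to $X$ therefore include $m$, and they all belong to $\cL$. The tag $\psi(X)$ identifies $m$ among them. Letting $\epsilon\to0$ and $u\to a$ completes the proof.
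\end{proof}

The last two theorems solve Problem~\ref{prob:main} for the $Z$ channel.

\begin{corollary}\label{cor:z}
For $0<\tau<1$ we have $F(Z,\tau)=-\log(1-a)$, where $a\in(0,b)$ is the solution of
\[
a\,s(a)+\int_a^{b}s(x)\,dx=\tau .
\]
As $\tau\to1$, $F(Z,\tau)\sim e^{1-e}(1-\tau)/\ln2$.
\end{corollary}
\begin{proof}
Only the last statement remains. As $\tau\to1$ we have $b=1-\tau\to0$. By~\eqref{eq:sx}, the equation becomes $1+\ln(b/a)=e+o(1)$, so $a\sim e^{1-e}b$.
\end{proof}

In the same limit, the sequential rate~\eqref{eq:dlmp} is asymptotic to $(1-\tau)^2/(4\ln2)$. This compares our capacity with a known achievable rate. We do not prove an upper bound on $\Fs(Z,\tau)$ beyond Theorem~\ref{thm:zup}.

\section{Schemes with Reprogramming}\label{sec:rep}

We now return to the BSC and let cells be programmed again, at any time and with any value. As in~\cite{BL10}, and unlike~\cite{HYEB}, every cell must be programmed at least once. In every run each cell receives at most $T$ attempts, where $1\le T\le\infty$, and there are at most $Dn$ attempts in total. At most $\tau n$ of all the attempts fail. Denote the resulting capacity by $F(\tau,D,T)$. Denote it by $\Fs(\tau,D,T)$ when the cells are visited in the order $1,\ldots,n$ and the writer never returns to an earlier cell.

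\begin{theorem}\label{thm:rep}
Assume that $0\le D-1\le\tau(1-1/T)$ and that $\delta=\tau-D+1$ lies in $(0,1/2)$. Then
\[
F(\tau,D,T)=1-h(\delta),\qquad \Fs(\tau,D,T)=\Fs(BSC,\delta).
\]
\end{theorem}
\begin{proof}
Let $f=\lfloor\tau n\rfloor$ and $r=\lfloor Dn\rfloor-n$. Given a scheme with reprogramming, consider the runs in which every repeated attempt leaves its cell unchanged. These attempts account for at most $r$ failures. Omitting them gives a scheme with one attempt per cell which corrects $f-r=\delta n+O(1)$ failures.

Conversely, take a scheme with one attempt per cell. Repeat each failed attempt at once, as long as the cell has had fewer than $T$ attempts and fewer than $r$ repetitions have been made in total. If all $r$ repetitions are used, at most $f-r$ cells remain in error. Otherwise each erroneous cell has failed $T$ times, so there are at most $f/T\le\delta n$ such cells. It thus suffices for the original scheme to correct $\delta n+1$ failures.

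Both reductions take sequential schemes to sequential schemes. The claims follow from Corollary~\ref{cor:bsc}, Theorem~\ref{thm:bz}, and the continuity of both capacities.
\end{proof}

For example, let $0<p<1/2$, $t\ge1$, $T=\infty$, $D=(1-p^t)/(1-p)$, and $\tau=pD$. Then $\delta=p^t$. In~\cite{BL10,HYEB}, trying each cell up to $t$ times over a BSC with crossover probability $p$ has average delay $D$ and capacity $1-h(p^t)$. By Theorem~\ref{thm:rep}, when the maximum delay is not limited, the same rate and total delay are achievable with zero error against every pattern of at most $pDn$ failures.

\section{Conclusion}\label{sec:conc}

We showed that a verified memory can correct more worst-case errors than a channel with noiseless feedback. With one attempt per cell and a free order, the Hamming bound is the capacity for the BSC at every error fraction below $1/2$, and the capacity for the $Z$ channel is given by Corollary~\ref{cor:z}. Several questions are left open. We do not know the optimal order of the term $n^{3/4}$ in Theorem~\ref{thm:main}, and we have not studied the complexity of the schemes. We also leave open the capacity for multilevel cells, and the capacity with reprogramming when $T$ is finite and $D-1>\tau(1-1/T)$.

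\appendices
\section{Proof of Corollary~\ref{cor:exp}}

Under every strategy, the number of failures is binomial with parameters $n$ and $p$. Use the scheme of Theorem~\ref{thm:main}, and decode to a message that minimizes $e_m(y)$. An error requires at least $\tau n-33n^{3/4}$ failures. By the Chernoff bound, this has probability at most $2^{-n(d(\tau\|p)-o(1))}$.

Conversely, for every scheme and decoder, some message is decoded from at most $2^n/M=2^{nh(\tau)+o(n)}$ contents. Fix $\tau'\in(\tau,1/2)$. By Lemma~\ref{lem:volume}, for large $n$ at least half of the sequences with exactly $\lfloor\tau'n\rfloor$ failures lead this message to a decoding error. Its error probability is therefore at least $2^{-n(d(\tau'\|p)+o(1))}$. Letting $\tau'\to\tau$ completes the proof. \hfill$\square$

\end{document}
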